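\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{construction}{Construction}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\der}{\Longrightarrow}
\newcommand{\yields}{\rightsquigarrow}
\newcommand{\eqdef}{\triangleq}
\newcommand{\rc}{\mathrm{rc}}
\newcommand{\pal}{\mathrm{pal}}
\newcommand{\stirling}[2]{\genfrac{\{}{\}}{0pt}{}{#1}{#2}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{On the Optimal Size and the Zero-Rate Threshold of Reverse-Complement and Palindromic\\ Duplication-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact size of optimal codes that correct any number of reverse-complement duplications, or any number of palindromic duplications, of length $k\geq 2$ over an alphabet of size $q$ (even, in the former case). The result follows from a characterization of the pairs of strings with a common descendant, and it comes with explicit optimal codes. It replaces an upper bound of Yohananov and Schwartz that is doubly exponential in $k$. We then show that, for all large code lengths $n$, linearly many duplications already force the same code size. The number of duplications per symbol at which the coding capacity vanishes is $\frac{\log q}{\log k}+\frac{1}{k}2^{\Theta(q/k)}$, up to an absolute constant factor.
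\end{abstract}

\section{Introduction}

Data written into the genome of a living organism~\cite{Shi17} is copied whenever the cell divides, and so it is exposed to mutations. One family of mutations consists of duplications, in which a stretch of the strand is copied and the copy is placed right after the original. A \emph{tandem} duplication inserts the copy as it is. A \emph{palindromic} duplication inserts it backwards, as in
\[
\mathsf{TGACCA}\der\mathsf{TGAC}\underline{\mathsf{CAG}}\mathsf{CA}.
\]
A \emph{reverse-complement} duplication also exchanges $\mathsf{A}$ with $\mathsf{T}$ and $\mathsf{C}$ with $\mathsf{G}$ in the copy, as in
\[
\mathsf{TGACCA}\der\mathsf{TGAC}\underline{\mathsf{GTC}}\mathsf{CA}.
\]
Both examples have duplication length $k=3$. We consider the last two types, and write $A_q(n;t)_k$ for the largest size of a $q$-ary code of length $n$ that corrects $t$ duplications of length $k$ of the given type. The value $t=*$ stands for an unrestricted number of duplications.

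String-duplication systems go back to~\cite{FSB16}, and optimal codes for any number of tandem duplications of a fixed length were found in~\cite{JFSB17}. A single palindromic duplication was treated in~\cite{LWY19}, and a single reverse-complement duplication in~\cite{BS22}. The latter paper also determined which strings can generate every possible factor. More recently, Sun and Ge~\cite{SG26} gave codes for long disjoint duplications, for one duplication of arbitrary length, and for several duplications of length $1$. Zabokritskiy~\cite{Z26} bounded the redundancy from below when $t=o(n)$, and proved that the two channels are equivalent when $k$ is even. The work closest to ours is that of Yohananov and Schwartz~\cite{YS25}. They settled the case $t=*$, $k=1$, and for $k\geq2$ they proved that
\begin{equation}
\label{eq:old}
A_q(n;*)_k\leq q^{k-1}\cdot\frac{q^{kq^k+k}-1}{q^k-1}
\end{equation}
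in both channels, so that the coding capacity is $0$. Their proof rests on a sufficient condition for two strings to have a common descendant. We know of no later improvement of~\eqref{eq:old}.

We strengthen this theorem in two ways. First, we give a necessary and sufficient condition for a common descendant. In the palindromic channel, for instance, what survives is exactly the first $k$ letters, the order in which further letters first appear, and the residues modulo $k$ of these first appearances and of the length. This yields $A_q(n;*)_k$ exactly for all $n\geq k\geq 2$, together with optimal codes. For $q=4$, $k=2$ and $n\geq8$ the answer is $472$, while~\eqref{eq:old} gives about $7.9\cdot 10^{19}$. The solution extends to channels that allow any set of duplication lengths other than $\{1\}$.

Second, we show that linearly many errors are as harmful as an unrestricted number. For $\gamma>0$ define
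\begin{equation}
\label{eq:theta}
\theta_\gamma(q,k)\eqdef\gamma\left(\frac{\log q}{\log k}+\frac{2^{\gamma q/k}}{k}\right).
\end{equation}
We prove that there are absolute constants $\gamma_1,\gamma_2>0$ with the following property, for all $q,k\geq2$ and all $n$ large in terms of $q$ and $k$. Codes of positive rate exist when $t\leq\theta_{\gamma_1}(q,k)n$, whereas $A_q(n;t)_k=A_q(n;*)_k$ when $t\geq\theta_{\gamma_2}(q,k)n$. Thus, for $q\leq k$ the capacity vanishes at $\Theta(\log q/\log k)$ duplications per symbol, and for fixed $k$ this threshold is exponential in $q$. Table~\ref{tab:summary} collects the results.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:any} deals with an unrestricted number of duplications, and Section~\ref{sec:linear} with a linear number. Section~\ref{sec:conc} lists some open problems.

\begin{table}[t]
\centering
\caption{Code sizes for duplication length $k\geq2$. The first three rows are instances of the general formula~\eqref{eq:size}. In the last two rows, $n$ is large in terms of $q$ and $k$.}
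\label{tab:summary}
\medskip
\begin{tabular}{lllll}
\toprule
Type & Parameters & $t$ & $A_q(n;t)_k$ & Location\\
\midrule
Rev.\ comp., $k$ odd & $q=2$, $n\geq k$ & $*$ & $2^k$ & Corollary~\ref{cor:size}\\
Rev.\ comp., $k$ odd & $q=4$, $n\geq 2k$ & $*$ & $4^k+k2^{k+2}$ & Corollary~\ref{cor:size}\\
Palindromic, or $k$ even & $q=2$, $n\geq 2k$ & $*$ & $2^k+2k$ & Corollary~\ref{cor:size}\\
Both & any $q$, $n\geq k$ & $*$ & see~\eqref{eq:size} & Corollary~\ref{cor:size}\\
\midrule
Both & any $q$ & $\geq\theta_{\gamma_2}(q,k)n$ & $A_q(n;*)_k$ & Corollary~\ref{cor:threshold}\\
Both & any $q$ & $\leq\theta_{\gamma_1}(q,k)n$ & $\geq 2^{n/4}$ & Corollary~\ref{cor:threshold}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\label{sec:pre}

Our notation is mostly that of~\cite{YS25}. The alphabet is $\Z_q$, $q\geq2$. A string $x=x_0x_1\dots x_{n-1}$ has length $|x|=n$, and $\Lambda^*$ is the set of finite strings over $\Lambda\subseteq\Z_q$. A \emph{$k$-factor} is a contiguous substring of length $k$, and $k$-prefixes and $k$-suffixes are defined likewise. We write $x^r$ for $r$ concatenated copies of $x$, and use $x^{(0)},x^{(1)},\dots$ as names of different strings.

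In the reverse-complement channel $q$ is even, and $a\mapsto\overline a$ is an involution of $\Z_q$ without fixed points. In the palindromic channel $q$ is arbitrary, and we set $\overline a=a$. In both cases we define
\[
x^\dagger\eqdef\overline{x_{n-1}}\dots\overline{x_1}\,\overline{x_0},
\qquad
\Lambda(x)\eqdef\{x_i,\overline{x_i}~:~0\leq i<n\}.
\]
A \emph{duplication of length $k$} is a step
\[
uvw\der uvv^\dagger w,\qquad |v|=k.
\]
We write $x\der^t z$ if $t$ steps lead from $x$ to $z$, and $x\der^*z$ if this holds for some $t\geq0$. The corresponding sets of \emph{descendants} $z$ are denoted by $D^t(x)$ and $D^*(x)$. Two facts will be used without comment. A derivation remains valid when fixed strings are attached on either side, and $\Lambda(z)=\Lambda(x)$ for all $z\in D^*(x)$.

\begin{definition}
Let $n\geq k$, and let $t$ be a non-negative integer or $*$. A code $C\subseteq\Z_q^n$ \emph{corrects $t$ duplications} if the sets $D^t(c)$, $c\in C$, are pairwise disjoint. The largest size of such a code is $A_q(n;t)_k$, with a superscript $\rc$ or $\pal$ when the channel has to be named. The \emph{zero-rate threshold} is
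\[
\tau(q,k)\eqdef\sup\Big\{\tau\geq0~:~\limsup_{n\to\infty}\tfrac1n\log_qA_q(n;\lfloor\tau n\rfloor)_k>0\Big\}.
\]
\end{definition}

A common descendant can be duplicated further, so a code that corrects $t$ duplications also corrects fewer.

Let $\psi(x)$ be obtained from $x$ by complementing the letters at odd indices, using the complement of the reverse-complement channel. This map is a length-preserving involution.

\begin{lemma}[{\cite[Theorem 4.1]{Z26}}]
\label{lem:twist}
Let $k$ be even. Then $x\der z$ by a reverse-complement duplication of length $k$ if and only if $\psi(x)\der\psi(z)$ by a palindromic duplication of length $k$.
\end{lemma}

Indeed, an inserted letter and its source have indices of opposite parity, and the old letters keep the parity of their indices. We call a channel \emph{standard} if it is palindromic with $k\geq2$, or reverse-complement with odd $k\geq3$. By Lemma~\ref{lem:twist}, every channel with $k\geq2$ is equivalent to a standard one.

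Constants implied by $O(\cdot)$ and $\Theta(\cdot)$ are absolute, unless subscripts indicate otherwise.

\section{Any Number of Duplications}
\label{sec:any}

In this section we determine $A_q(n;*)_k$ for $k\geq2$. We first show how to make a prescribed suffix appear. We keep track of the number of steps, since it is needed in Section~\ref{sec:linear}. We then identify a complete invariant of the channel, which we call the skeleton, and count its values.

\subsection{Assembling a Suffix}

Let $k\geq2$ and $h\eqdef\lceil k/3\rceil$, so that $2h\leq k$ and $3h-2\leq k$. If $0\leq s<k$, $|f|=k-s$ and $|b|=|c|=s$, then
\begin{equation}
\label{eq:push}
fbc\der fb\,\underline{b^\dagger f^\dagger}\,c\der fb\,b^\dagger f^\dagger c\,\underline{c^\dagger f}.
\end{equation}
For $s=1$ this is the move of~\cite[Lemma 2]{BS22}, and for $s=0$ it reads $f\der^2ff^\dagger f$. The move carries $f$ over $2s$ letters, but it breaks up the factors it passes. The next lemma repairs this damage.

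\begin{lemma}
\label{lem:copy}
Let $|p|\geq k$ and $u=u'vu''$, where $1\leq|v|\leq h$ and $|u''|$ is even. Then $pu\der^tp\tilde uv$ for some even $t\leq6|u|/k+4$ and some string $\tilde u$ with the following property. If a string of length at most $h$ occurs in $u$ starting at index $i$, then it occurs in $\tilde u$ starting at an index of the same parity as $i$.
\end{lemma}

\begin{proof}
Write $u''=c^{(1)}\dots c^{(2m)}c$, where $|c^{(j)}|=h$ and $|c|=2s\leq2h-2$. The derivation has three phases.

In the first phase, for $j=1,\dots,2m$ in turn, let $g^{(j)}$ be the $k$-factor of the current string that ends where $c^{(j)}$ ends, and duplicate it. This inserts $g^{(j)\dagger}$ after $c^{(j)}$. Steps $j-1$ and $j$, for even $j$, form an instance of~\eqref{eq:push} with $|f|=k-h\geq|v|$. By induction, $g^{(j)\dagger}$ ends with $v$ for every even $j$. Hence the string now ends with $vc$, and this is also true if $m=0$. As $|vc|\leq3h-2\leq k$, its $k$-suffix $g$ ends with $vc$.

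In the second phase, append $g^\dagger g$ using two duplications, and apply~\eqref{eq:push} to the last $k+s$ letters. These letters lie in the appended part, and the string $f$ ends with $v$. The appended part thus takes the form $ev$, and nothing before it changes.

In the third phase, duplicate each of the blocks $g^{(j)\dagger}$ inserted in the first phase. The result is $p\tilde uv$ with
\[
\tilde u=u'v\;c^{(1)}g^{(1)\dagger}g^{(1)}\;\dots\;c^{(2m)}g^{(2m)\dagger}g^{(2m)}\;c\,e.
\]
We used $t=4m+4$ steps, and $m\leq|u|/(2h)\leq3|u|/(2k)$.

Apart from the suffix $e$, the string $\tilde u$ arises from $u$ by inserting blocks of length $2k$ at places that are $h$ letters apart. An occurrence in $u$ of length at most $h$ is interrupted by at most one block. If the $j$-th block interrupts it, then its left part is a suffix of $c^{(j)}$, and hence of $g^{(j)}$, so the occurrence reappears at the right end of that block. In all cases its starting index grows by a multiple of $2k$.
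\end{proof}

\begin{definition}
We write $u\yields w$ \emph{at cost $t$} if, for every string $p$ with $|p|\geq k$, at most $t$ duplications lead from $pu$ to a string of the form $pew$.
\end{definition}

This relation is transitive, and costs add up. Moreover, $u\yields w$ implies $u'uu''\yields wu''$ at the same cost, for all strings $u'$ and $u''$.

\begin{lemma}
\label{lem:assemble}
Let $w=w^{(1)}\dots w^{(r)}$. Assume that each $w^{(i)}$ has an occurrence in $u$ such that the number of letters of $u$ following it has the same parity as $|w^{(i+1)}\dots w^{(r)}|$. Then $u\yields w$ at cost $7^{r+3|w|/k}(1+|u|/k)$.
\end{lemma}

\begin{proof}
Cutting a piece $w^{(i)}$ into shorter pieces preserves the hypothesis. In this way we get at most $r+3|w|/k$ non-empty pieces of length at most $h$. It therefore suffices to obtain the cost $(7^r-1)L$, where $L\eqdef1+|u|/k$, when all $r$ pieces are of this kind.

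We use induction on $r$, the case $r=0$ being trivial. Lemma~\ref{lem:copy} gives $pu\der^tp\tilde uw^{(r)}$ with $t\leq6L$, and so $1+|\tilde u|/k\leq7L$. Since $t$ is even, $|\tilde u|\equiv|u|-|w^{(r)}|\pmod2$. The other pieces occur in $\tilde u$ with unchanged starting parities, so the hypothesis holds for $\tilde u$ and $w^{(1)}\dots w^{(r-1)}$. The total cost is at most $6L+(7^{r-1}-1)7L=(7^r-1)L$.
\end{proof}

The following consequence is essentially contained in the proof of~\cite[Theorem 3]{BS22}, where suffixes are also built from right to left.

\begin{lemma}
\label{lem:suffix}
In a standard channel, let $|u|\geq k$ and $w\in\Lambda(u)^*$. Then $u\der^*u'w$ for some $u'$ with $|u'|\geq k$.
\end{lemma}

\begin{proof}
Any $k$-factor $g$ satisfies $g\der^2gg^\dagger g^\dagger\der^2gg^\dagger g^\dagger gg$. The inserted string $g^\dagger g^\dagger gg$ contains every letter of $\Lambda(g)$ at indices of both parities. For odd $k$ this is seen in $g^\dagger g^\dagger$ and $gg$, and in the palindromic channel it is seen in $g^\dagger g$.

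For each letter of $u$ in turn, do this to a $k$-factor containing that letter. All the insertions have even length and lie after the $k$-prefix $p$ of $u$. We reach a string $pu''$ such that $u''$ contains every letter of $\Lambda(u)$ at indices of both parities. Now apply Lemma~\ref{lem:assemble} to $u''$, with the letters of $w$ as the pieces.
\end{proof}

\subsection{Common Descendants and Optimal Codes}

We next show that a stretch made of letters already seen retains nothing except its length modulo $k$. The first step of the proof is the synchronization argument of~\cite[Lemma 11]{YS25}.

\begin{lemma}
\label{lem:merge}
In a standard channel, let $|u|\geq k$, and let $w,w'\in\Lambda(u)^*$ satisfy $|w|\equiv|w'|\pmod k$. Then $D^*(uw)\cap D^*(uw')\neq\emptyset$.
\end{lemma}

\begin{proof}
We begin with two special cases.

\textbf{Case 1:} $w$ is empty and $w'=g$ has length $k$. By Lemma~\ref{lem:suffix}, $u\der^*u'g$ for some $u'$. Then
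\begin{equation}
\label{eq:sync}
u\der^*u'g\der^2u'gg^\dagger g,\qquad ug\der^*u'gg\der u'gg^\dagger g.
\end{equation}

\textbf{Case 2:} $w=a$ and $w'=b$ are letters. By Lemma~\ref{lem:suffix}, $u$ has a descendant $u'$ that ends with $k-1$ copies of $\overline b$. Duplicating the $k$-suffix of $u'a$ gives
\[
u'a\der u'a\overline ab^{k-1}=u'gb,\qquad\text{where }g\eqdef a\overline ab^{k-2}\in\Lambda(u')^k.
\]
By Case 1, $u'g$ and $u'$ have a common descendant $z$. Then $zb$ descends from both $ua$ and $ub$.

In general we use induction on $|w|+|w'|$, with nothing to prove if both strings are empty. If neither is empty, apply Case 2 to their first letters. If exactly one is empty, apply Case 1 to the $k$-prefix of the other. Either way we obtain a common descendant $z$ with $\Lambda(z)=\Lambda(u)$. The induction hypothesis then applies to $z$ and the remaining parts of $w$ and $w'$.
\end{proof}

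\begin{definition}
\label{def:skeleton}
Let $|x|\geq k$. An index $i\geq k$ is \emph{fresh} if $x_i\notin\Lambda(x_0\dots x_{i-1})$. Write
\begin{equation}
\label{eq:decomp}
x=p\,x^{(0)}a_1x^{(1)}\dots a_mx^{(m)},
\end{equation}
where $|p|=k$ and $a_1,\dots,a_m$ are the letters at the fresh indices. The possibly empty strings $x^{(i)}$ are the \emph{segments} of $x$. The \emph{skeleton} of $x$ is
\[
\sigma_k(x)\eqdef(p;\;a_1\dots a_m;\;r_0,\dots,r_m),\qquad r_i\eqdef|x^{(i)}|\bmod k.
\]
\end{definition}

\begin{example}
Take the palindromic channel with $q=4$ and $k=2$. In $01\,101\,\underline3\,03\,\underline2\,1$ and $01\,0\,\underline3\,\underline2\,00000$ the letters at fresh indices are underlined. Both strings have the skeleton $(01;32;1,0,1)$.
\end{example}

\begin{theorem}
\label{th:skeleton}
In a standard channel, let $|x|,|y|\geq k$. Then $D^*(x)\cap D^*(y)\neq\emptyset$ if and only if $\sigma_k(x)=\sigma_k(y)$. In the reverse-complement channel with even $k$, the condition is that $\psi(x)$ and $\psi(y)$ have the same skeleton in the palindromic channel.
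\end{theorem}

\begin{proof}
By Lemma~\ref{lem:twist} we only need to prove the first claim. A duplication inserts $k$ letters after a prefix $u$ with $|u|\geq k$, and these letters belong to $\Lambda(u)$. It therefore lengthens one segment by $k$, and leaves the rest of~\eqref{eq:decomp} as it is. Hence the skeleton is constant on $D^*(x)$, and the condition is necessary.

Conversely, assume $\sigma_k(x)=\sigma_k(y)$, and let $y^{(0)},\dots,y^{(m)}$ be the segments of $y$. Both $x^{(i)}$ and $y^{(i)}$ are strings over $\Lambda(pa_1\dots a_i)$, and their lengths agree modulo $k$. We claim that $px^{(0)}\dots a_ix^{(i)}$ and $py^{(0)}\dots a_iy^{(i)}$ have a common descendant $z^{(i)}$. For $i=0$, this is Lemma~\ref{lem:merge} with $u=p$. For $i\geq1$, it follows by induction from Lemma~\ref{lem:merge} with $u=z^{(i-1)}a_i$. The string $z^{(m)}$ is a common descendant of $x$ and $y$.
\end{proof}

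In particular, having a common descendant is an equivalence relation, and an optimal code is a set of representatives of its classes.

\begin{construction}
\label{con:code}
In a standard channel, let $n\geq k$. The code $C$ consists of all the strings of length $n$ of the form
\[
p\;p_0^{r_0}\,a_1\,p_0^{r_1}\,a_2\dots p_0^{r_{m-1}}\,a_m\,p_0^{r},
\]
where $p\in\Z_q^k$ has first letter $p_0$, $m\geq0$, $r\geq0$, and for all $1\leq i\leq m$ we have $0\leq r_{i-1}<k$ and $a_i\notin\Lambda(pa_1\dots a_{i-1})$. For the reverse-complement channel with even $k$, take the image under $\psi$ of the palindromic code.
\end{construction}

To state its size, let $\stirling kj$ be the number of partitions of a $k$-set into $j$ non-empty parts, and define
\[
N_d(m,L)\eqdef\big|\{(r_0,\dots,r_{m-1})\in\{0,\dots,d-1\}^m~:~m+r_0+\dots+r_{m-1}\leq L\}\big|.
\]

\begin{corollary}
\label{cor:size}
Let $n\geq k\geq2$. Put $\lambda=2$ in the reverse-complement channel with odd $k$, put $\lambda=1$ in all other cases, and let $Q=q/\lambda$. The code of Construction~\ref{con:code} corrects any number of duplications and is optimal, and
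\begin{equation}
\label{eq:size}
A_q(n;*)_k=\sum_{j=1}^{\min\{k,Q\}}\;\sum_{m=0}^{Q-j}\lambda^{k+m}\stirling kj\frac{Q!}{(Q-j-m)!}\,N_k(m,n-k).
\end{equation}
If $n\geq kQ$, then $N_k(m,n-k)=k^m$ in every term.
\end{corollary}

\begin{proof}
We may assume the channel is standard. For strings of length $n$, the entry $r_m$ of the skeleton is determined by the other entries, and these satisfy $m+r_0+\dots+r_{m-1}\leq n-k$. Thus $C$ contains exactly one string for each skeleton that occurs in $\Z_q^n$. By Theorem~\ref{th:skeleton}, it is an optimal code.

The alphabet splits into $Q$ classes $\{a,\overline a\}$, each of size $\lambda$. There are $\lambda^k\stirling kj\frac{Q!}{(Q-j)!}$ prefixes $p$ that meet exactly $j$ classes. For each of them there are $\lambda^m\frac{(Q-j)!}{(Q-j-m)!}$ choices of $a_1\dots a_m$, and $N_k(m,n-k)$ choices of $r_0,\dots,r_{m-1}$. This proves~\eqref{eq:size}. The last claim holds because $km\leq k(Q-1)\leq n-k$.
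\end{proof}

Decoding takes a single pass over the received string, which computes its skeleton (after applying $\psi$, if needed). We also remark that each prefix $p$ with $\Lambda(p)=\Z_q$ contributes exactly one codeword. There are at most $Q(q-\lambda)^k$ other prefixes, and each contributes between $1$ and $O_q(k^{Q-1})$ codewords. Hence, for fixed $q$ and $k\to\infty$, we have $A_q(n;*)_k=(1+o(1))q^k$, uniformly in $n\geq k$.

\subsection{Several Duplication Lengths}

Suppose now that each step may use any length from a set $K$. Let $\sigma_{k,d}$ be defined as in Definition~\ref{def:skeleton}, except that the segment lengths are reduced modulo $d$. In this subsection only, $k=1$ is allowed.

\begin{theorem}
\label{th:lengths}
Let $K\neq\{1\}$ be a non-empty set of positive integers, $k=\min K$, and $d=\gcd K$. If the channel is palindromic or $d$ is odd, then strings $x,y$ of length at least $k$ have a common descendant if and only if $\sigma_{k,d}(x)=\sigma_{k,d}(y)$. In all cases, the optimal size of a code of length $n\geq k$ correcting any number of duplications is given by~\eqref{eq:size} with $N_d$ in place of $N_k$, where $\lambda=2$ for the reverse-complement channel with odd $d$, and $\lambda=1$ otherwise.
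\end{theorem}

\begin{proof}
If $d$ is even, Lemma~\ref{lem:twist} reduces the reverse-complement channel to the palindromic one. The invariance of $\sigma_{k,d}$ and the count of its values are proved as before. It remains to find a common descendant when $\sigma_{k,d}(x)=\sigma_{k,d}(y)$.

\textbf{Case 1:} Some $\kappa\in K$ defines a standard channel. Choose a finite $K'\subseteq K$ with $\kappa\in K'$ and $\gcd K'=d$. Duplicate the prefix $p$ equally often in $x$ and $y$, until they share a prefix over $\Lambda(p)$ of length at least $\max K'$. Any segment of $x$ can now be lengthened by any element of $K'$, by a duplication that inserts at the end of the segment. Sums of elements of $K'$ cover all multiples of $d$ modulo $\kappa$. We can therefore make the lengths of corresponding segments congruent modulo $\kappa$. The resulting strings have the same skeleton $\sigma_\kappa$, and Theorem~\ref{th:skeleton} applies.

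\textbf{Case 2:} No such $\kappa$ exists. Then the channel is reverse-complement, and since $d$ is odd, $K$ consists of $1$ and at least one even number. Let $\kappa\in K$ be even, and write $a_0$ for the single letter $p$. By duplications of length $1$, insert a run of at least $\kappa$ copies of $\overline{a_i}$ after each $a_i$, $0\leq i\leq m$, in both strings. Choose the run lengths so that corresponding segments become equally long. The map $\psi$ turns $a_i\overline{a_i}\,\overline{a_i}$ into $bb\overline b$, with the same $b\in\{a_i,\overline{a_i}\}$ in both strings. So the two images have the same length and the same $\kappa$-prefix, and each of their letters first occurs at the same index in both. Their palindromic skeletons $\sigma_\kappa$ agree, and Theorem~\ref{th:skeleton} applies again.
\end{proof}

The excluded set $K=\{1\}$ is covered by~\cite{JFSB17,YS25}.

\section{A Linear Number of Duplications}
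\label{sec:linear}

We return to a single length $k\geq2$, and ask how many duplications it takes for the capacity to vanish. For the upper bound we carry out the proof of Theorem~\ref{th:skeleton} at a bounded cost per letter. For the lower bound we give two arguments, one for each term of~\eqref{eq:theta}.

\subsection{The Upper Bound}

The idea is to carry a dictionary of short words along the string, so that the material needed in~\eqref{eq:sync} is always nearby. Let $\ell$ be the largest odd integer with $q^{2\ell}\leq k$ if $q^2\leq k$, and let $\ell=1$ otherwise. In both cases $k<q^{2\ell+4}\leq q^{6\ell}$, and we have
\begin{equation}
\label{eq:ell}
\frac1\ell\leq\frac{6\log q}{\log k},\qquad 2\ell\leq k,\qquad\ell q^\ell\leq\max\{k,q\}.
\end{equation}
For a non-empty $\Lambda\subseteq\Z_q$, the \emph{dictionary} $W_\Lambda$ is the concatenation, in lexicographic order, of the \emph{entries} $\omega\omega$ for all $\omega\in\Lambda^\ell$. Its length is even and at most $2\max\{k,q\}$. Since $\ell$ is odd, an entry offers $\omega$ at both parities.

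\begin{lemma}
\label{lem:cheap}
There is a number $B=B(q,k)\leq O(k/\ell)+2^{O(1+q/k)}$ with the following property. Let $W=W_\Lambda$, $g\in\Lambda^k$ and $|p|\geq k$. Then $pW$ and $pWg$ each reach, in at most $B$ steps, a common string $p'W$ with $|p'|\geq k$.
\end{lemma}

\begin{proof}
Let $N=\lceil k/(2\ell)\rceil\leq k/\ell$. Choose $\hat g\in\Lambda^{2\ell N}$ that ends with $g$, and cut it into $2N$ words of length $\ell$. Write
\[
W=e^{(0)}v^{(1)}e^{(1)}\dots v^{(s)}e^{(s)},\qquad s\leq2N,
\]
where the $v^{(i)}$ are the entries of these words, and put $V=v^{(1)}\dots v^{(s)}$. Then $|\hat g|\leq2k$ and $|V|\leq4k$. The strings $W$, $\hat g$, $v^{(i)}$ and $e^{(i)}$ all have even length, which gives the parity conditions of Lemma~\ref{lem:assemble} below.

Lemma~\ref{lem:assemble} with one piece gives $v^{(1)}\dots v^{(i)}e^{(i)}\yields v^{(1)}\dots v^{(i)}$ at cost $O(1+|e^{(i)}|/k)$. Using this for $i=1,\dots,s$ in turn, we get $W\yields V$ at cost $O(N+q/k)$.

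If $\omega$ and $\omega'$ are among the $2N$ words, then Lemma~\ref{lem:assemble} with the pieces $V,\omega,\omega'$ gives $V\yields V\omega\omega'$ at cost $O(1)$. Using this for the $N$ consecutive pairs of words of $\hat g$, from the last pair to the first, we get $V\yields V\hat g$ at cost $O(N)$. Hence $W\yields\hat g$ at cost $O(N+q/k)$, and therefore
\[
W\yields WW\yields\hat gW\yields W\hat g.
\]
Here the first and last relations are instances of Lemma~\ref{lem:assemble} with two pieces, each at cost $2^{O(1+q/k)}$.

We now have a derivation $pW\der^*p''W\hat g$ with $|p''|\geq k$. Since $\hat g$ ends with $g$, \eqref{eq:sync} shows that $pW$ and $pWg$ both reach $p''W\hat gg^\dagger g$ with at most two additional steps. Finally, $|\hat gg^\dagger g|$ is even and at most $4k$, so Lemma~\ref{lem:assemble} gives $W\hat gg^\dagger g\yields W$ at cost $2^{O(1+q/k)}$.
\end{proof}

\begin{theorem}
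\label{th:upper}
In either channel, let $n\geq k\geq2$. If $x,y\in\Z_q^n$ have a common descendant, then $D^t(x)\cap D^t(y)\neq\emptyset$ for some $t\leq2Bn/k+O_{q,k}(1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:twist} we may assume the channel is standard. By Theorem~\ref{th:skeleton}, $x$ and $y$ have the same skeleton. With the notation of~\eqref{eq:decomp}, let $\Lambda_i=\Lambda(pa_1\dots a_i)$. We read $x$ and $y$ from left to right. While in the $i$-th segments, we maintain a common descendant of the two prefixes read so far, of the form $p'W_{\Lambda_i}$ with $|p'|\geq k$. Lemma~\ref{lem:suffix}, applied to $p$, starts the process.

As long as $x^{(i)}$ or $y^{(i)}$ has at least $k$ unread letters, we read the next $k$ of them and apply Lemma~\ref{lem:cheap}. This adds at most $B$ steps to each derivation, and it happens at most $2n/k$ times in total.

Eventually the unread parts $w$ of $x^{(i)}$ and $w'$ of $y^{(i)}$ both have length $r_i<k$. Let $u$ be the suffix of length $k+|W_{\Lambda_i}|$ of the current common descendant, so that $\Lambda(u)=\Lambda_i$. By Lemma~\ref{lem:merge}, $uw$ and $uw'$ have a common descendant $z$. If $i=m$, we are done. Otherwise, Lemma~\ref{lem:suffix} gives $za_{i+1}\der^*u'W_{\Lambda_{i+1}}$ with $|u'|\geq k$, and we move to the next segments.

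For given $q$ and $k$ there are only finitely many possibilities for $p$, and for $u$, $w$, $w'$ and $a_{i+1}$. Since $m<q$, the start of the process and the ends of the segments take $O_{q,k}(1)$ steps altogether. The two derivations have equally many steps because $|x|=|y|$.
\end{proof}

\subsection{The Lower Bound}

The first term of~\eqref{eq:theta} comes from a routine Gilbert--Varshamov argument. It uses the fact that duplications of disjoint factors commute, as does the count for $t=2$ in~\cite{Z26}.

\begin{lemma}
\label{lem:gv}
In either channel, if $n\geq k\geq2$ and $t\leq\frac{\log q}{20\log k}\,n$, then $A_q(n;t)_k\geq q^{3n/10}$.
\end{lemma}

\begin{proof}
Assume $t\geq1$. Describe a derivation $x\der^tz$, $|x|=n$, by $(c_1,\dots,c_t)$, where $c_i\leq n+(i-1)k$ is the number of letters preceding the $i$-th block when it is inserted. This sequence determines $z$ from $x$, and $x$ from $z$. If $c_{i+1}\leq c_i-k$, the two steps can be exchanged, which replaces $(c_i,c_{i+1})$ by $(c_{i+1},c_i+k)$. So in a derivation of $z$ from $x$ that maximizes $\sum_ic_i$, the numbers $c_i+ik$ are strictly increasing, and they lie in $\{1,\dots,n+2kt\}$. Hence, for each $x$, at most $\binom{n+2kt}t^2$ strings $y\in\Z_q^n$ satisfy $D^t(x)\cap D^t(y)\neq\emptyset$.

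Put $\eta=\frac{\log q}{20\log k}$, so that $1/\eta\leq20k$. Since $(\mathrm e(2k+n/t))^t$ increases with $t$,
\[
\binom{n+2kt}t\leq\big(\mathrm e(2k+1/\eta)\big)^{\eta n}\leq(60k)^{\eta n}\leq k^{7\eta n}=q^{7n/20}.
\]
Choosing codewords greedily gives at least $q^{n-7n/10}$ of them.
\end{proof}

The second term has a different source: moving many distinct letters past one place takes exponentially many steps. We prove this for the palindromic channel, and transfer the conclusion at the end.

Fix a palindromic derivation $x\der^tz$ with $|x|\geq k$. The string obtained after $s$ steps is a subsequence of $z$ in a natural way, and we call its positions in $z$ \emph{present at time $s$}. The \emph{anchor} of a step is the position in $z$ of the last letter of the duplicated factor. The inserted block thus lies after the anchor, and before any later position that was already present. For an interval $I$ of positions of $z$, let $L_s(I)$ be the set of letters at those positions of $I$ that are present at time $s$. A \emph{window at time $s$} is an interval $[\alpha,\beta]$ in which exactly $k$ positions are present at time $s$, among them $\alpha$ and $\beta$.

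\begin{lemma}
\label{lem:cross}
Let $[\alpha,\beta]$ be a window at time $s$, let $\delta\geq\beta$ be a position, let $s\leq s'\leq t$, and let $m\geq0$ be an integer. If the set $S\eqdef L_{s'}((\beta,\delta])\setminus L_s([\alpha,\delta])$ has at least $mk$ elements, then at least $2^m-1$ of the steps $s+1,\dots,s'$ have their anchor in $[\alpha,\beta]$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $m\geq1$, and consider the first step after time $s$ that puts a letter of $S$ into $[\alpha,\delta]$. It occurs by time $s'$, and its anchor lies in $[\alpha,\delta)$ because $\alpha$ is present. The duplicated factor contains a letter of $S$, so it must begin to the left of $\alpha$. As this factor has only $k$ letters, the anchor lies in $[\alpha,\beta)$.

Now let $s_1$ be the first step after time $s$ whose anchor lies in $[\alpha,\beta)$. We have just seen that $s_1\leq s'$, and that no letter of $S$ appears in $[\alpha,\delta]$ before step $s_1$. So at time $s_1$, at least $(m-1)k$ letters of $S$ are still missing from $[\alpha,\delta]$. At that time exactly $2k$ positions of $[\alpha,\beta]$ are present, and they form two disjoint windows. The induction hypothesis applies to each of them, with the same $\delta$ and $s'$. Together with step $s_1$, this gives $2(2^{m-1}-1)+1$ steps.
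\end{proof}

A single step may serve many crossings, so the bounds of Lemma~\ref{lem:cross} cannot simply be added along the string. The next lemma selects crossings whose steps are disjoint.

\begin{lemma}
\label{lem:rich}
Let $m\geq1$ be an integer, and partition the positions of $z$ into consecutive intervals $J_1,\dots,J_M$, each of size at least $k$. Put $\nu_i(s)\eqdef|L_s(J_i)\setminus L_0(J_i)|$, and call $i$ \emph{rich} if $\nu_i(t)\geq(2m+4)k$. Then the number $\rho$ of rich indices satisfies
\[
\rho\leq\frac{M+1}2+\frac t{2^m-1}.
\]
\end{lemma}

\begin{proof}
Let $s_i$ be the first time at which at least $k$ positions of $J_i$ are present. Then
\begin{equation}
\label{eq:early}
\nu_i(s)<2k\qquad\text{for all }s\leq s_i,
\end{equation}
since either $s_i=0$, or fewer than $2k$ positions of $J_i$ are present at time $s_i$. Nothing is ever inserted into the $k$-prefix, so $s_1=0$. For $i\geq2$ we may therefore define
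\[
\pi(i)\eqdef\max\{j<i~:~s_j\leq s_i\},\qquad e_i\eqdef\min\big(\{s_j~:~\pi(i)<j<i\}\cup\{t\}\big).
\]
Note that $e_i\geq s_i$. Call a rich index $i\geq2$ \emph{fast} if $\nu_i(e_i)\geq(m+3)k$, and \emph{slow} otherwise.

\textbf{Fast indices.} Let $i$ be fast, and let $I_i$ be the window spanned by the last $k$ positions to the left of $J_i$ that are present at time $s_i$. By~\eqref{eq:early}, at least $mk$ letters of $L_{e_i}(J_i)$ lie outside $L_{s_i}(I_i)\cup L_{s_i}(J_i)$. Lemma~\ref{lem:cross}, with $\delta=\max J_i$, gives $2^m-1$ steps in the time interval $(s_i,e_i]$ with anchors in $I_i$.

These sets of steps are disjoint for fast indices $j<i$. If $j>\pi(i)$, then $s_j\geq e_i$, and the time intervals are disjoint. If $j\leq\pi(i)$, then $I_j$ lies to the left of $J_{\pi(i)}$. No position of $I_i$ does, because $J_{\pi(i)}$ has at least $k$ present positions at time $s_i$. So in this case the windows are disjoint. Hence there are at most $t/(2^m-1)$ fast indices.

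\textbf{Slow indices.} Let $i$ be slow. Then $\nu_i(e_i)<\nu_i(t)$, so $e_i<t$, and we can choose $j=j(i)$ with $\pi(i)<j<i$ and $s_j=e_i$. The index $i$ is the smallest $i'>j$ with $s_{i'}<s_j$, so the map $i\mapsto j(i)$ is injective. Moreover,
\[
\nu_{j+1}(s_j)<(m+3)k.
\]
If $j+1=i$, this holds because $i$ is slow. Otherwise $s_j\leq s_{j+1}$, and it follows from~\eqref{eq:early}.

There are at most $M-\rho$ slow indices for which $j+1$ is not rich. Suppose that $j+1$ is rich, and let $I$ be the window spanned by the last $k$ positions of $J_j$ that are present at time $s_j$. At least $(2m+4)k-(m+3)k-k=mk$ letters of $L_t(J_{j+1})$ lie outside $L_{s_j}(I)\cup L_{s_j}(J_{j+1})$. By Lemma~\ref{lem:cross}, with $\delta=\max J_{j+1}$, at least $2^m-1$ steps have their anchor in $J_j$. This can happen for at most $t/(2^m-1)$ values of $j$.

Adding the three counts, and allowing for the index $1$, we get $\rho\leq1+(M-\rho)+2t/(2^m-1)$, which is the claim.
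\end{proof}

Thus, after few steps, many of the intervals have gained few new letters. A random string is unlikely to be a subsequence of such a descendant.

\begin{theorem}
\label{th:lower}
Let $k\geq2$ and $m\geq1$ be integers, and let $b=(4m+8)k$. If $q\geq2^{39}b$, $n\geq4b$ and $t\leq\frac{2^m-1}{16b}\,n$, then $A_q(n;t)^{\pal}_k\geq2^{n/2}$.
\end{theorem}

\begin{proof}
Let $M=\lfloor n/b\rfloor$, so that $M\geq4$ and $n\leq2bM$. Fix $x\in\Z_q^n$. For $y\in\Z_q^n$, cut the $bM$-prefix of $y$ into $b$-factors $y^{(1)},\dots,y^{(M)}$.

Assume $z\in D^t(x)\cap D^t(y)$. Since $y$ is a subsequence of $z$, we can partition the positions of $z$ into consecutive intervals $J_1,\dots,J_M$ such that $y^{(i)}$ is a subsequence of the part of $z$ in $J_i$. A derivation $x\der^tz$ then induces a factorization $x=x^{(1)}\dots x^{(M)}$, where $x^{(i)}$ is the possibly empty part of $x$ lying in $J_i$. By Lemma~\ref{lem:rich}, at most $(M+1)/2+M/8\leq3M/4$ indices are rich. At most $M/8$ indices have $|x^{(i)}|>16b$. Hence there is a set $P$ of at least $M/8$ indices such that, for all $i\in P$,
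\begin{equation}
\label{eq:poor}
|x^{(i)}|\leq16b,\ \text{ and fewer than $b/2$ distinct letters of $y^{(i)}$ are absent from $x^{(i)}$.}
\end{equation}

Now fix the factorization of $x$ and the set $P$, and let $y$ be uniformly random. If~\eqref{eq:poor} holds for $i$, then at least $b/2$ positions of $y^{(i)}$ hold a letter that occurs in $x^{(i)}$ or earlier in $y^{(i)}$. For each position, given the earlier letters, this has probability at most $17b/q$. So~\eqref{eq:poor} has probability at most
\[
2^b(17b/q)^{b/2}=(68b/q)^{b/2}\leq2^{-16b}.
\]
By independence, it holds for all $i\in P$ with probability at most $2^{-2bM}$. Since $b\geq24$, the number of choices for the factorization and for $P$ is at most
\[
\binom{n+M}M2^M\leq\big(2\mathrm e(2b+1)\big)^M\leq2^{bM}.
\]
Thus, for every $x$, at most a fraction $2^{-bM}\leq2^{-n/2}$ of the strings $y$ satisfy $D^t(x)\cap D^t(y)\neq\emptyset$. A greedy choice of codewords completes the proof.
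\end{proof}

We can now combine the bounds.

\begin{corollary}
\label{cor:threshold}
There are absolute constants $\gamma_1,\gamma_2>0$ such that the following holds in both channels, for all $q,k\geq2$ (with $q$ even for reverse-complement duplication) and all $n\geq n_0(q,k)$.
\begin{enumerate}
\item If $t\leq\theta_{\gamma_1}(q,k)\,n$, then $A_q(n;t)_k\geq2^{n/4}$.
\item If $t\geq\theta_{\gamma_2}(q,k)\,n$, then every code of length $n$ that corrects $t$ duplications corrects any number of them. In particular, $A_q(n;t)_k$ is given by~\eqref{eq:size}.
\end{enumerate}
Consequently, $\theta_{\gamma_1}(q,k)\leq\tau(q,k)\leq\theta_{\gamma_2}(q,k)$, and $\tau(q,k)=\Theta(\log q/\log k)$ when $q\leq k$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:cheap} and~\eqref{eq:ell}, we have $2B/k\leq\frac12\theta_{\gamma_2}(q,k)$ for a large enough absolute constant $\gamma_2$. The second claim then follows from Theorem~\ref{th:upper}.

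For the first claim take $\gamma_1=2^{-45}$. Then $\theta_{\gamma_1}(q,k)\leq\max\{\eta_1,\eta_2\}$, where
\[
\eta_1=\frac{\log q}{20\log k},\qquad\eta_2=\frac{2^{\gamma_1q/k}}{384k}.
\]
Lemma~\ref{lem:gv} covers $t\leq\eta_1n$. For $t\leq\eta_2n$, put $m=\lfloor2^{-44}q/k\rfloor$. If $m=0$, then $\eta_2\leq1/(192k)\leq\eta_1$, because $\log q/\log k\geq1/k$. If $m\geq1$, then $b=(4m+8)k\leq12mk\leq2^{-40}q$. The inequality of arithmetic and geometric means, applied to $1,2,\dots,2^{m-1}$, gives
\[
\frac{2^m-1}{16b}\geq\frac{2^m-1}{192mk}\geq\frac{2^{(m-1)/2}}{192k}\geq\eta_2.
\]
So Theorem~\ref{th:lower} applies to every alphabet of size at least $q/2$, which settles the palindromic channel. Replacing each letter $a$ by its class $\{a,\overline a\}$ turns reverse-complement duplications into palindromic ones. A palindromic code over the $q/2$ classes, written with one fixed representative of each class, is therefore a reverse-complement code. Hence $A_q(n;t)_k^{\rc}\geq A_{q/2}(n;t)_k^{\pal}\geq2^{n/2}$.

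The bounds on $\tau(q,k)$ follow, since~\eqref{eq:size} is bounded in $n$. If $q\leq k$, then $2^{\gamma_2q/k}/k\leq2^{\gamma_2}\log q/\log k$, which gives the last statement.
\end{proof}

\section{Conclusion}
\label{sec:conc}

For reverse-complement and palindromic duplications of length $k\geq2$, we characterized the pairs of strings with a common descendant, found $A_q(n;*)_k$ for all $n\geq k$, and gave optimal codes. We also showed that for large $n$ these codes are already optimal against linearly many duplications, and we located the zero-rate threshold up to the constants in~\eqref{eq:theta}.

Our constants $\gamma_1$ and $\gamma_2$ are far apart, and we have not tried to optimize them. Since they also appear in the exponent, the two bounds on $\tau(q,k)$ are not within a constant factor of each other when $q$ is much larger than $k$. We do not know the exact value of $\tau(q,k)$ for any $q,k\geq2$, nor whether $\tau(q,k)\log_qk$ converges as $k\to\infty$ with $q$ fixed. It is also open whether $A_q(n;\lfloor\tau n\rfloor)_k$ is bounded in $n$ for every $\tau>\tau(q,k)$, or whether there is an intermediate range of subexponential growth.

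\end{document}
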